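# Double Interdiction on Trees with Weighted $l_\infty$ Norm: Upgrading the Fewest Edges Is Strongly NP-Hard, but One Additional Edge Suffices

Claude

*Autonomous unpublished manuscript*

**Abstract**

In double interdiction, the edges of a rooted tree are lengthened so that both the shortest root–leaf distance and the sum of the root–leaf distances reach given thresholds. Under the weighted $l_\infty$ norm, a cheapest upgrade can be found in $O(n\log n)$ time, but the known solution changes every edge that can be changed. We ask how few edges a cheapest upgrade has to change. We prove that the decision problem is strongly NP-complete, even on caterpillars with integer data. For data in binary, it is also W[1]-hard with the number of changed edges as parameter. Nevertheless, on every tree, a strongly polynomial algorithm finds a cheapest upgrade that changes at most one edge more than the minimum. If instead at most $N$ edges may be changed, it is NP-hard to approximate the minimum cost within a factor of $2^n$. With $N+1$ edges, an upgrade of at most that cost is found in $O(nN^4\log(nU))$ arithmetic operations, for integer data with weights and cost coefficients at most $U$.

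**Keywords:** network interdiction problem; double interdiction problem; upgrading edges; tree; cardinality constraint; unit fractions

**MSC:** 90C27; 68Q17

## 1. Introduction

In shortest-path interdiction, an attacker with limited resources damages a network in order to delay an opponent. Corley and Sha [1] studied the version in which edges are deleted, and Ball et al. [2] established its NP-hardness. Since a link can often be slowed but not removed, Zhang et al. [3] considered upgrading, that is, lengthening, the edges of a rooted tree.

Let $T=(V,E)$ be a rooted tree with $n$ nodes and leaf set $Y$, and let $P_t$ be the path from the root to $t\in Y$. An edge $e$ has a weight $w(e)\ge0$, an upper bound $u(e)\ge w(e)$ and a cost coefficient $c(e)>0$. Write $\Delta u:=u-w$ and $f(S):=\sum_{e\in S}f(e)$. Given thresholds $D$ and $B$, the minimum-cost double interdiction problem is

$$
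(\mathrm{MCDSPIT}_\infty)\qquad
\begin{aligned}
\min_{\tilde w}\quad & \max_{e\in E}c(e)(\tilde w(e)-w(e))\\
\text{s.t.}\quad & \min_{t\in Y}\tilde w(P_t)\ge D,\qquad \sum_{t\in Y}\tilde w(P_t)\ge B,\\
& w(e)\le\tilde w(e)\le u(e),\quad e\in E .
\end{aligned}
$$

Zhang and Li [4] computed its optimal value $K^*$ in $O(n\log n)$ time. Their solution raises each edge by $\min\{K^*/c(e),\Delta u(e)\}$. When $K^*>0$, it therefore changes every edge with $\Delta u(e)>0$, even if a single edge would do. Each changed edge is a separate site to be reached, so it is natural to ask for the *sparsest* optimal solution:

$$
(\mathrm{SDIT}_\infty)\qquad \min\ |\{e:\tilde w(e)\ne w(e)\}|\quad\text{s.t.}\quad \tilde w\text{ is optimal for }\mathrm{MCDSPIT}_\infty .
$$

We also study the *cardinality-constrained* problem $\mathrm{CDIT}_\infty$. It is $\mathrm{MCDSPIT}_\infty$ with the added condition that at most $N$ edges change. Its optimal value is denoted by $K_N$, with $K_N=\infty$ if it is infeasible.

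For a fixed cost bound and only one of the two thresholds, counting edges is easy. For the shortest distance, Zhang et al. [5] gave a polynomial dynamic program, Yi et al. [6] accelerated it, and Zhang et al. [7] reached $O(nN)$ time. For the sum of distances, one takes the edges of largest gain, as in Li et al. [8].

The closest work is that of Li et al. [9], who introduced double interdiction with a weighted Hamming constraint. The problem $\mathrm{CDIT}_\infty$ is the unit-weight case of their minimum-cost model. Their NP-hardness proof sets $D=0$ and encodes a knapsack instance in unequal Hamming weights, so it does not cover unit weights. They treated $N=1$ in linear time for a fixed cost bound. For general $N$, they proposed an algorithm based on convex combinations of the two distance measures and described it as exact and pseudo-polynomial. By Theorem 4 below, that description cannot hold in the standard sense unless P = NP: no exact algorithm is polynomial in $n$ and the largest integer of the input.

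In this paper, we show that $\mathrm{SDIT}_\infty$ and $\mathrm{CDIT}_\infty$ are hard, and that one additional edge removes the hardness. Table 1 lists the results. Running times count arithmetic operations and comparisons.

**Table 1.** Interdiction on trees with a count of upgraded edges. Here $\nu\ge1$ is the optimal value of $\mathrm{SDIT}_\infty$, and $U$ bounds the entries of $u$ and $c$.

| Problem | Result | Reference |
|---|---|---|
| Shortest distance only, fixed cost bound | $O(nN)$ | [7] |
| Both thresholds, unequal Hamming weights | NP-hard | [9] |
| $\mathrm{SDIT}_\infty$ | at most $\nu+1$ edges in $O(n\log n+n\nu^3\log 2\nu)$ | Theorem 2 |
| $\mathrm{CDIT}_\infty$, integer data | cost at most $K_N$ with $N+1$ edges in $O(nN^4\log(nU))$ | Theorem 3 |
| Both problems, caterpillars | strongly NP-hard | Theorem 4 |
| $\mathrm{CDIT}_\infty$, caterpillars, binary data | NP-hard to approximate within $2^n$ | Theorem 5 |
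| Both problems, caterpillars, binary data | W[1]-hard in $N$ | Theorem 6 |

Sections 2 and 3 give the algorithms for $\mathrm{SDIT}_\infty$ and $\mathrm{CDIT}_\infty$, respectively. Section 4 proves the hardness results, and Section 5 concludes.

## 2. Solving the Problem $\mathrm{SDIT}_\infty$ with One Additional Edge

In this section, we reformulate the problems in terms of edge sets and then design a test for a fixed cost.

Let $q(e)$ be the number of leaves $t$ with $e\in P_t$. For $K\ge0$, define the *increment* $\delta_K$, the *profit* $p_K$ and the required profit $B_0$ by

$$
\delta_K(e):=\min\Big\{\frac K{c(e)},\Delta u(e)\Big\},\qquad p_K(e):=q(e)\delta_K(e),\qquad B_0:=B-\sum_{t\in Y}w(P_t).
$$

Call a set $S\subseteq E$ *$K$-feasible* if

$$
w(P_t)+\delta_K(S\cap P_t)\ge D\quad\text{for all }t\in Y,\tag{1}
$$

$$
p_K(S)\ge B_0.\tag{2}
$$

This property is preserved when $S$ or $K$ grows.

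**Lemma 1.** *A feasible upgrade of cost at most $K$ that changes only edges of $S$ exists if and only if $S$ is $K$-feasible.*

**Proof.** Every such upgrade is at most $w+\delta_K\mathbf 1_S$ on each edge. This vector obeys the upper bounds and has cost at most $K$. It meets the two thresholds exactly when (1) and (2) hold. □

Let $\nu(K)$ be the least size of a $K$-feasible set, and let $\kappa(S)$ be the least $K$ for which $S$ is $K$-feasible. Either value is $\infty$ if no such object exists. By Lemma 1, the optimal value of $\mathrm{SDIT}_\infty$ is $\nu(K^*)$, and $K_N=\min_{|S|\le N}\kappa(S)$. The method of [4] computes $\kappa(S)$, and in particular $K^*=\kappa(E)$, in $O(n\log n)$ time. It performs a binary search over the values $c(e)\Delta u(e)$, between which (1) and (2) are linear in $K$.

Fix $K$ and $1\le N\le|E|$, and omit the subscript $K$. Let $H$ consist of $N$ edges of largest profit, and put

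$$
\pi:=\min_{e\in H}p(e),\qquad L:=p(H)-B_0 .
$$

If $|S|=N$, then $|H\setminus S|=|S\setminus H|$. Hence the *loss* of $S$ satisfies

$$
\ell(S):=p(H)-p(S)=\sum_{e\in S\triangle H}|p(e)-\pi| ,\tag{3}
$$

and (2) is equivalent to $\ell(S)\le L$.

We round the terms of (3), in the manner of Ibarra and Kim [10]. The advantage of rounding losses rather than profits is that a single edge of $H\setminus S$ always recovers a $1/N$ fraction of the loss. The rounded problem is solved by the following lemma, whose merging scan also appears in [7].

**Lemma 2.** *Let $z:E\to\mathbb Z_{\ge0}$, and let $Z\ge1$ be an integer. Among the sets $S$ with $|S|=N$ and $z(S\triangle H)\le Z$, one that maximizes $\min_{t\in Y}\{w(P_t)+\delta(S\cap P_t)\}$ can be found in $O(nNZ)$ time.*

**Proof.** The family is nonempty, since it contains $H$. Order the children of each node and list the edges in preorder. A *piece* is either a leaf, or a node together with some consecutive child edges and everything below them. The edges $E(A)$ of a piece $A$ are consecutive in the list.

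For $0\le k\le\min\{N,|E(A)|\}$ and $0\le y\le Z$, consider the sets $S\subseteq E(A)$ with $|S|=k$ and $z((S\triangle H)\cap E(A))\le y$. Let $F_A(k,y)$ be the largest shortest distance from the top of $A$ to a leaf of $T$ in $A$ that is obtained by upgrading such a set. The value is $-\infty$ if there is no such set or an argument is out of range. It is non-decreasing in $y\in\{0,\dots,Z\}$.

For a leaf, $F_A(0,y)=0$. If $A$ is obtained by placing an edge $e$ above $A'$, then

$$
F_A(k,y)=w(e)+\max\{F_{A'}(k,y-z_0),\ F_{A'}(k-1,y-z_1)+\delta(e)\},
$$

where $(z_0,z_1)=(z(e),0)$ for $e\in H$, and $(z_0,z_1)=(0,z(e))$ otherwise. These steps take $O(nNZ)$ time in total. If $A$ is the union of adjacent pieces $A_1,A_2$ with the same top, then

$$
F_A(k,y)=\max_{k_1+k_2=k}\ \max_{y_1+y_2=y}\ \min\{F_{A_1}(k_1,y_1),F_{A_2}(k_2,y_2)\}.
$$

For fixed $(k_1,k_2)$, all inner maxima can be found in $O(Z)$ time. Start at $(y_1,y_2)=(0,0)$ and repeatedly add one to the argument of a smaller of the two values. The minimum never decreases during this scan. Any other pair with the same sum as the current pair has a smaller coordinate. The scan left that coordinate when its value was the minimum, so the other pair is no better.

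It remains to count the pairs $(k_1,k_2)$. If $A_1$ precedes $A_2$ and they have $a_1,a_2\ge1$ edges, there are at most $4\min\{a_1,N\}\min\{a_2,N\}$ such pairs. The product of the two minima counts the ways to take one of the last $N$ edges of $A_1$ and one of the first $N$ edges of $A_2$. Two such edges are fewer than $2N$ places apart in the list. They are counted only at the union that first joins them. Thus there are at most $8nN$ pairs $(k_1,k_2)$ in total. Tracing back from $F_T(N,Z)$ gives the required set. □

This leads to Algorithm 1.

---

**Algorithm 1** $\mathrm{TEST}(K,N)$

**Input:** An instance of $\mathrm{MCDSPIT}_\infty$, a cost $K\ge0$, an integer $1\le N\le|E|$.
**Output:** An edge set, or "no".

1. Calculate $\delta,p,H,\pi,L$, and let $Z:=2N^2$.
2. **If** $L<0$, **return** "no".
3. For each $e\in E$, let
$$
z(e):=\begin{cases}0,&p(e)=\pi,\\ \lfloor Z\,|p(e)-\pi|/L\rfloor,&0<|p(e)-\pi|\le L,\\ Z+1,&|p(e)-\pi|>L.\end{cases}
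$$
4. Find $S$ by Lemma 2. **If** $S$ violates (1), **return** "no".
5. **If** $\ell(S)\le L$, **return** $S$.
6. **Return** $S\cup\{g\}$, where $g$ is an edge of largest profit in $H\setminus S$.

---

**Theorem 1.** *Algorithm 1 runs in $O(nN^3)$ time. It returns "no" only if $\nu(K)>N$. Every set that it returns is $K$-feasible and has at most $N+1$ edges.*

**Proof.** (1) Suppose that $\nu(K)\le N$. Adding edges if necessary, take a $K$-feasible set $S^*$ of size $N$. Then $0\le\ell(S^*)\le L$, so Line 2 does not stop. By (3) and Line 3, $z(S^*\triangle H)\le Z$. The set found in Line 4 has a shortest distance at least that of $S^*$, so it satisfies (1).

(2) A set returned in Line 5 satisfies (1) and (2). Suppose that Line 6 is reached. Since $z(S\triangle H)\le Z$, every $e\in S\triangle H$ satisfies $|p(e)-\pi|\le(z(e)+1)L/Z$. There are at most $2N$ such edges, so

$$
L<\ell(S)\le\frac{(Z+2N)L}{Z}=L+\frac LN .
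$$

In particular, $H\setminus S\ne\emptyset$, and $Np(g)\ge p(H\setminus S)\ge\ell(S)>L$. Therefore

$$
p(S\cup\{g\})=p(H)-\ell(S)+p(g)\ge p(H)-L=B_0 .
$$

Adding $g$ preserves (1), so $S\cup\{g\}$ is $K$-feasible.

(3) Line 1 takes $O(n)$ time by selection. Each floor in Line 3 is found by binary search in $\{0,\dots,Z\}$. Line 4 dominates, with $O(nNZ)=O(nN^3)$ time. □

**Theorem 2.** *Let $0<K^*<\infty$ and $\nu:=\nu(K^*)$. An optimal solution of $\mathrm{MCDSPIT}_\infty$ that changes at most $\nu+1$ edges can be found in $O(n\log n+n\nu^3\log2\nu)$ time.*

**Proof.** Compute $K^*$. Call $\mathrm{TEST}(K^*,N)$ for $N=1,2,4,\dots$, capped at $|E|$, until a set is returned. This happens at some $b<2\nu$. Let $a$ be the preceding value of $N$, or $0$ if there is none.

Bisect between $a$ and $b$. An answer "no" replaces $a$, and a returned set replaces $b$. Throughout, $a<\nu$ and we hold a $K^*$-feasible set of size at most $b+1$. When $b=a+1$, its size is at most $\nu+1$. There are $O(\log2\nu)$ calls, and Lemma 1 gives the upgrade. □

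If $K^*=0$, no edge needs to change. All numbers in the computation have polynomial length, so the algorithm is strongly polynomial.

**Remark 1.** Convex combinations of the two measures cannot replace the rounding. Let the path to one leaf consist of three edges of weight zero, with $q=7,3,1$ and $\delta=1,2,5$. Let all other edges have increment zero, and let all other leaves be at distance at least $5$. Upgrading one of the three edges gives the (shortest distance, profit) pair $(1,7)$, $(2,6)$ or $(5,5)$. For $N=1$, $D=2$ and $B_0=6$, only the second is feasible. It maximizes no convex combination, because $\frac23(1,7)+\frac13(5,5)$ exceeds it in both coordinates.

## 3. Solving the Problem $\mathrm{CDIT}_\infty$ with One Additional Edge

In this section, all data are integers, $1\le N\le|E|$, and $U\ge2$ bounds the entries of $u$ and $c$. We combine Algorithm 1 with a binary search on the cost. The following lemma shows when the search may stop.

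**Lemma 3.** *If $|S|\le N+1$ and $\kappa(S)<\infty$, then $\kappa(S)\le U^2$, and $\kappa(S)$ is rational with denominator at most $\Omega:=n^2U^N$.*

**Proof.** The first claim holds because $\delta_K=\Delta u$ for $K\ge U^2$. For the second, assume $\kappa(S)>0$. The left sides of (1) and (2) are continuous, non-decreasing and piecewise linear in $K$. Hence one of these inequalities fails for all $K<\kappa(S)$ and is tight at $\kappa(S)$.

Just to the left of $\kappa(S)$, this inequality has the form $K\sum_{e\in S'}b_e/c(e)\ge b_0$. Here $\emptyset\ne S'\subseteq S$, the numbers $b_0,b_e$ are integers, and $1\le b_e\le n$. The denominator of $\kappa(S)$ thus divides

$$
\sum_{e\in S'}b_e\prod_{e'\in S'\setminus\{e\}}c(e')\le n^2U^N.\qquad\square
$$

---

**Algorithm 2** $\mathrm{CDIT}_\infty$ with one additional edge

**Input:** An instance of $\mathrm{CDIT}_\infty$ with integer data.
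**Output:** An edge set and its cost, or "infeasible".

1. **If** $\emptyset$ is $0$-feasible, **return** $(\emptyset,0)$.
2. Call $\mathrm{TEST}(U^2,N)$. **If** the answer is "no", **return** "infeasible". Otherwise, let $S$ be the returned set.
3. Let $a:=0$ and $b:=U^2$.
4. **While** $b-a\ge\Omega^{-2}$, call $\mathrm{TEST}(K,N)$ with $K:=(a+b)/2$. If the answer is "no", let $a:=K$. Otherwise, let $b:=K$ and replace $S$ by the returned set.
5. **Return** $(S,\kappa(S))$.

---

**Theorem 3.** *For integer data, Algorithm 2 runs in $O(nN^4\log(nU))$ time. It either correctly reports that $\mathrm{CDIT}_\infty$ is infeasible, or yields a feasible upgrade of cost at most $K_N$ that changes at most $N+1$ edges.*

**Proof.** Line 1 is clearly correct. A report in Line 2 is correct by Theorem 1 and Lemma 3. If Line 3 is reached, no set is $0$-feasible, so $K_N>0$. By Theorem 1, the loop preserves the relations

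$$
a<K_N,\qquad\kappa(S)\le b,\qquad|S|\le N+1 .
$$

On termination, $\kappa(S)<K_N+\Omega^{-2}$. If $K_N$ is finite, then $K_N$ and $\kappa(S)$ both have denominators at most $\Omega$, and two distinct such numbers differ by at least $\Omega^{-2}$. Hence $\kappa(S)\le K_N$ in all cases.

The loop makes $O(N\log U+\log n)$ calls, each taking $O(nN^3)$ time. Line 5 takes $O(n\log n)$ time. □

## 4. Hardness of the Problems $\mathrm{SDIT}_\infty$ and $\mathrm{CDIT}_\infty$

In this section, we show that the additional edge cannot be avoided in polynomial time unless P = NP. As in the hardness proof for two-dimensional knapsack by Kulik and Shachnai [11], two opposing inequalities will force an equation. The difficulty here is that profits cannot be chosen freely. The profit of an edge is its increment multiplied by an integer smaller than $n$.

All reductions use the following caterpillar, determined by integers $q_1\ge\dots\ge q_h\ge1$ and $D\ge1$.

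- The *spine* is a path $e_1,\dots,e_h$ of edges of weight zero, starting at the root.
- At the lower end of $e_i$ we attach $q_i-q_{i+1}$ leaves, where $q_{h+1}:=0$. Thus $q(e_i)=q_i$.
- Each of these leaves has a *demand* $d\in[0,D]$, which is zero unless specified. Its edge has $w=u=D-d$ and $c=1$. Condition (1) says that the selected spine edges above the leaf have total increment at least $d$.
- One further edge $e_0$ joins the root to a new leaf. It has $w=D-1$, $u=D$ and $c=1$.

We specify $B$ through $B_0$. If a set is $K$-feasible, then $K\ge1$, the set contains $e_0$, and $p_K(e_0)=1$. Consequently, $K^*=1$ whenever $E$ is $1$-feasible. If $E$ is not $1$-feasible, the instance being reduced will be negative, and we output a fixed negative instance instead. To prove hardness of deciding $\nu(K^*)\le N$, or of deciding $K_N\le1$, it therefore suffices to prove hardness of deciding $\nu(1)\le N$.

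### 4.1. Strong NP-Hardness

The increments $K/c(e)$ produced by the weighted $l_\infty$ norm lead to a problem on unit fractions. Wojtczak [12] used distinct primes in denominators to prove that subset sum with rational numbers is strongly NP-complete. We use the same device, but we need every numerator to be $1$ and the number of terms to be prescribed.

We also use Linnik's theorem [13]: there is an absolute constant $C$ such that, for each modulus $d\ge2$, every residue class coprime to $d$ contains a prime at most $d^C$.

**Lemma 4.** *The following problem is NP-complete, even with all numbers in unary. Given integers $a_1,\dots,a_h\ge2$, not necessarily distinct, and integers $1\le R\le m\le h$, is there $I\subseteq\{1,\dots,h\}$ with $|I|=m$ and $\sum_{i\in I}1/a_i=R$?*

**Proof.** Membership in NP is clear. We reduce from Independent Set [14]. Let $\Gamma$ be a graph with $\alpha\ge2$ vertices and $\beta$ edges, and let $1\le k\le\alpha$.

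(1) *The primes.* Give the vertices and edges distinct labels $\lambda(\cdot)\in\{\alpha+1,\dots,2\alpha+\beta\}$, and let $\zeta$ be the least prime above $2\alpha+\beta$. For a vertex $v$, let $r_v$ be the least prime congruent to $\lambda(v)$ modulo $\zeta$. For an edge $f=vv'$, let $r_f$ be the least prime with

$$
r_f\equiv\lambda(f)\pmod\zeta,\qquad r_f\equiv1\pmod{r_vr_{v'}} .
$$

By the Chinese remainder theorem and Linnik's theorem, these primes exist and are polynomially bounded, so they can be found by trial. They are distinct modulo $\zeta$ and exceed $\alpha$; in particular, they are odd. For $v\in f$, the integer $\sigma_{vf}:=(r_f-1)/r_v$ satisfies

$$
\frac1{r_vr_f}=\frac1{r_v}-\frac{\sigma_{vf}}{r_f}.\tag{4}
$$

(2) *The list.* Its *core* consists of

- $r_v-\deg v$ copies of $r_v$ for each vertex $v$;
- one copy of $r_vr_f$ for each incident pair $v\in f$;
- $\max\{\sigma_{vf},\sigma_{v'f}\}$ copies of $r_f$ for each edge $f=vv'$.

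Let $h_0$ be the length of the core, and let $\Lambda$ be the least power of two above $h_0$. As *padding*, append $\Lambda$ copies of $\Lambda$ and $2h_0$ copies of $2\Lambda$. Set $m:=\Lambda+h_0$ and $R:=k+1$.

(3) Suppose that $J$ is an independent set of size $k$. For each $v\in J$, take all copies of $r_v$. For each $f\ni v$, also take $r_vr_f$ and $\sigma_{vf}$ copies of $r_f$. Enough copies exist because $J$ is independent. By (4), the reciprocals taken for each $v$ add up to $1$.

Suppose that $h_0-j$ core entries have been taken. Add $\Lambda-j$ copies of $\Lambda$ and $2j$ copies of $2\Lambda$. This gives $m$ entries with reciprocal sum $k+1$.

(4) Conversely, suppose that a sublist has reciprocal sum $k+1$. Let it contain $x_v$ copies of $r_v$, $y_{vf}\in\{0,1\}$ copies of $r_vr_f$, and $x_f$ copies of $r_f$. Let $\theta$ be the contribution of the padding, so that $0\le\theta<2$ and $2\Lambda\theta\in\mathbb Z$. By (4),

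$$
k+1=\sum_v\frac{X_v}{r_v}+\sum_f\frac{X_f}{r_f}+\theta,\qquad X_v:=x_v+\sum_{f\ni v}y_{vf},\quad X_f:=x_f-\sum_{v\in f}y_{vf}\sigma_{vf}.
$$

The primes are distinct and odd, so clearing denominators gives $r_v\mid X_v$ and $r_f\mid X_f$. We have $0\le X_v\le r_v$. Since $\sigma_{vf}<r_f/3$, we also have $|X_f|<r_f$. Hence $X_v\in\{0,r_v\}$ and $X_f=0$.

Let $J:=\{v:X_v=r_v\}$. Then $|J|=k+1-\theta>k-1$. For $v\in J$, every $y_{vf}$ equals $1$. If an edge $f=vv'$ had both ends in $J$, then $x_f=\sigma_{vf}+\sigma_{v'f}$ would exceed the number of available copies. Thus $J$ is independent and $|J|\ge k$. □

**Theorem 4.** *Deciding whether $\nu(K^*)\le N$, and deciding whether $K_N\le1$, are NP-complete even on caterpillars whose data are integers bounded by a polynomial in $n$.*

**Proof.** Both problems are in NP, since $K^*$ can be computed and (1) and (2) can be checked in polynomial time. Take an instance of Lemma 4 with $a_1\ge\dots\ge a_h$. Build the caterpillar with

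$$
q_i:=a_i-1,\quad c(e_i):=a_i,\quad u(e_i):=1,\quad D:=R,\quad B_0:=1+m-R,\quad N:=m+1 .
$$

Give demand $R$ to one leaf at the end of the spine. The size of the tree and all its data are polynomially bounded.

We have $\delta_1(e_i)=1/a_i$ and $p_1(e_i)=1-1/a_i$. Edges with increment zero can be ignored. The set $\{e_0\}\cup\{e_i:i\in I\}$ is $1$-feasible exactly when

$$
\sum_{i\in I}\frac1{a_i}\ge R\qquad\text{and}\qquad|I|-\sum_{i\in I}\frac1{a_i}\ge m-R.\tag{5}
$$

Adding these inequalities gives $|I|\ge m$. Hence (5) holds with $|I|\le m$ if and only if $|I|=m$ and $\sum_{i\in I}1/a_i=R$. □

**Theorem 5.** *For data in binary, it is NP-hard to approximate $\mathrm{CDIT}_\infty$ within a factor of $2^n$, even on feasible caterpillar instances.*

**Proof.** Let $\rho:=2^n$, and modify the preceding caterpillar as follows. Set $u(e_i):=1/a_i$. Give the edge $e^*$ of the leaf with demand $R$ the values $u(e^*):=m$ and $c(e^*):=3\rho$. Then $\{e_0,e^*\}$ is $K$-feasible for large $K$, so $K_N<\infty$. A positive instance of Lemma 4 still gives $K_N\le1$.

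Conversely, let $S$ be $K$-feasible with $|S|\le m+1$ and $K\le\rho$. Adding the demand constraint to (2) gives

$$
\sum_{e\in S\setminus\{e_0\}}\big(\delta_K(e)+p_K(e)\big)\ge m .
$$

A spine edge contributes $1$, the edge $e^*$ contributes at most $2/3$, and the other edges contribute $0$. So $S\setminus\{e_0\}$ consists of $m$ spine edges, and (5) holds. A negative instance therefore gives $K_N>\rho$. Multiplying all lengths by $\prod_i a_i$ makes the data integral and preserves the ratio. □

### 4.2. Hardness for Few Upgraded Edges

Enumeration solves the exact problems with $n^{N+O(1)}$ operations. We now show that they are not fixed-parameter tractable in $N$ unless FPT = W[1].

Perfect Code asks for $k$ vertices of a graph whose closed neighborhoods partition the vertex set. It is W[1]-hard with parameter $k$ [15]. Write the closed neighborhoods as 0–1 digit strings in base $k+1$, make $k$ copies of the resulting list, and subtract the all-ones number from each entry of the first copy. This shows that the following problem is W[1]-hard: given $k$ lists of $s$ integers, can one entry be chosen from each list so that the sum is zero?

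**Theorem 6.** *For rational data in binary, deciding whether $\nu(K^*)\le N$, and deciding whether $K_N\le1$, are W[1]-hard with parameter $N$, even on caterpillars.*

**Proof.** Write the $j$-th list as $x_{ji}$ with $s<i\le2s$, and let $X\ge1$ be an integer bounding all $|x_{ji}|$. Put

$$
C_j:=8^{k+1-j},\qquad W:=5C_1s^2,\qquad G_j:=(8ksXW^2)^j .
$$

(1) *The caterpillar.* Each entry $x_{ji}$ receives two spine edges $f_{ji}$ and $g_{ji}$, with

$$
q(g_{ji}):=C_js^2-i,\qquad q(f_{ji}):=q(g_{ji})+C_ji^2 .
$$

For fixed $j$, these numbers are distinct and lie strictly between $\frac58C_js^2$ and $5C_js^2$. Ordering the spine by decreasing $q$ thus gives the consecutive *classes* $\{f_{1i}\},\{g_{1i}\},\dots,\{f_{ki}\},\{g_{ki}\}$. Every spine edge has a leaf at its lower end, the last one has at least six, and all values of $q$ are below $W$. Set

$$
u(f_{ji}):=\frac{G_j}{C_ji}-\frac{(q(g_{ji})+1)x_{ji}}{C_ji^2},\qquad
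u(g_{ji}):=\Big(G_j-\frac{G_j}{C_ji}\Big)+\frac{(q(f_{ji})+1)x_{ji}}{C_ji^2}.
$$

In each formula, call the first term the *main part* and the second the *correction*. The two corrections are at most $X$ and $2X$ in absolute value. The absolute values of all corrections, together with all main parts of index smaller than $j$, therefore total at most

$$
3ksX+(j-1)sG_{j-1}\le4ksXG_{j-1}=\frac{G_j}{2W^2}.\tag{6}
$$

The main part of $f_{ji}$ is at least $2G_j/W$, and these main parts total at most $G_j/8$ over the class. The main part of $g_{ji}$ is at least $7G_j/8$. By (6), $u>0$ on the spine. We set $c:=1/u$ there, so that $\delta_1=u$.

Let $D:=\sum_jG_j$, $B_0:=1+\sum_jC_js^2G_j$ and $N:=2k+1$. For each $j$, give demand $G_j/W$ to a leaf at the end of the class $\{f_{ji}\}$, and demand $G_j/2$ to a leaf at the end of the class $\{g_{ji}\}$. Give demand $D$ to another leaf at the end of the spine. The tree has $O(8^ks^2)$ nodes and all numbers have polynomial length, so this is a parameterized reduction.

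(2) *One edge per class.* By (6) and the bounds following it, the demand at the end of a class is met exactly when an edge of that class is selected. A $1$-feasible set of size at most $N$ therefore consists of $e_0$ and one edge from each class.

(3) *The indices agree.* Suppose that $f_{ji}$ and $g_{ji'}$ are selected, and put $\phi(i):=i+s^2/i$. Their main parts contribute

$$
G_j+\frac{G_j}{C_j}\Big(\frac1i-\frac1{i'}\Big)\quad\text{and}\quad C_js^2G_j+G_j\big(\phi(i)-\phi(i')\big)\tag{7}
$$

to the total increment and the total profit, respectively. For $i=i'$, these equal $G_j$ and $C_js^2G_j$.

If $i>i'$, the first quantity falls short of $G_j$ by at least $G_j/(4s^2C_j)\ge G_j/W$. If $i<i'$, the second falls short of $C_js^2G_j$ by at least $G_j/W$, because $\phi(i+1)-\phi(i)\ge1/(s+1)$ for $i\ge s$.

Take the largest $j$ with $i\ne i'$. The main parts of larger index supply exactly their shares of $D$ and $B_0$. By (6), the corrections and the main parts of smaller index supply at most $G_j/(2W)$ to either total. Hence the demand $D$ or condition (2) fails. A $1$-feasible set of size at most $N$ must therefore have $i=i'=:i_j$ for every $j$.

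(4) *The remaining equation.* Since $q(f_{ji})-q(g_{ji})=C_ji^2$, the corrections of $f_{ji}$ and $g_{ji}$ together contribute $x_{ji}$ to the increment and $-x_{ji}$ to the profit. By (7), the demand $D$ and condition (2) become

$$
\sum_jx_{ji_j}\ge0\qquad\text{and}\qquad-\sum_jx_{ji_j}\ge0 .
$$

Thus $\nu(1)\le N$ if and only if some choice of entries has sum zero. □

**Remark 2.** We have $\delta_1=\Delta u$ in Theorem 6, and also in Theorem 4 after setting $u(e_i):=1/a_i$. Double interdiction under the unit Hamming distance alone, with no $l_\infty$ bound, is therefore NP-hard and W[1]-hard for data in binary.

## 5. Conclusions and Further Research

We studied how few edges an optimal solution of $\mathrm{MCDSPIT}_\infty$ has to change. Either threshold alone gives a polynomial problem, but the two together give a strongly NP-hard one, already on caterpillars. The minimum can be reached up to one edge in strongly polynomial time, which is the best possible guarantee unless P = NP. The same additional edge allows the optimal cost of $\mathrm{CDIT}_\infty$ to be matched in polynomial time, although that cost is NP-hard to approximate within $2^n$. The results are theoretical, and no implementation was tested.

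Several questions remain. The reduction in Theorem 6 uses large numbers, so fixed-parameter tractability in $N$ for polynomially bounded integer data is not settled. It would also be useful to reduce the factor $N^3$ in Theorem 1. Finally, one may ask whether one additional edge is enough when the cost is measured by the weighted $l_1$ norm, where the increments of different edges are no longer determined separately.

## References

1. Corley, H.W.; Sha, D.Y. Most vital links and nodes in weighted networks. *Oper. Res. Lett.* **1982**, *1*, 157–161.
2. Ball, M.O.; Golden, B.L.; Vohra, R.V. Finding the most vital arcs in a network. *Oper. Res. Lett.* **1989**, *8*, 73–76.
3. Zhang, Q.; Guan, X.C.; Pardalos, P.M. Maximum shortest path interdiction problem by upgrading edges on trees under weighted $l_1$ norm. *J. Glob. Optim.* **2021**, *79*, 959–987.
4. Zhang, Q.; Li, X. Minimum-cost shortest-path interdiction problem involving upgrading edges on trees with weighted $l_\infty$ norm. *Mathematics* **2025**, *13*, 3219.
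5. Zhang, Q.; Guan, X.C.; Wang, H.; Pardalos, P.M. Maximum shortest path interdiction problem by upgrading edges on trees under Hamming distance. *Optim. Lett.* **2021**, *15*, 2661–2680.
6. Yi, L.; Shao, H.; Wu, T.; Liu, P.J. An accelerating algorithm for maximum shortest path interdiction problem by upgrading edges on trees under unit Hamming distance. *Optim. Lett.* **2023**, *17*, 453–469.
7. Zhang, Q.; Li, X.; Guan, X.C.; Pardalos, P.M. Maximum shortest path interdiction problem by upgrading nodes on trees. arXiv:2504.05190.
8. Li, X.; et al. The sum of root-leaf distance interdiction problem with cardinality constraint by upgrading edges on trees. *J. Comb. Optim.* **2024**, *48*, 39.
9. Li, X.; Guan, X.C.; Jia, J.H.; Pardalos, P.M. Double interdiction problem on trees on the sum of root-leaf distances by upgrading edges. *J. Glob. Optim.* **2025**, *92*, 951–972. Our description follows arXiv:2407.13391.
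10. Ibarra, O.H.; Kim, C.E. Fast approximation algorithms for the knapsack and sum of subset problems. *J. ACM* **1975**, *22*, 463–468.
11. Kulik, A.; Shachnai, H. There is no EPTAS for two-dimensional knapsack. *Inf. Process. Lett.* **2010**, *110*, 707–710.
12. Wojtczak, D. On strong NP-completeness of rational problems. In *Proceedings of CSR 2018*; arXiv:1802.09465.
13. Linnik, Yu.V. On the least prime in an arithmetic progression. I. The basic theorem. *Mat. Sbornik* **1944**, *15(57)*, 139–178.
14. Garey, M.R.; Johnson, D.S. *Computers and Intractability*; W.H. Freeman: San Francisco, CA, USA, 1979.
15. Downey, R.G.; Fellows, M.R. Fixed-parameter tractability and completeness II: On completeness for W[1]. *Theor. Comput. Sci.* **1995**, *141*, 109–131.
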